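# Exact and Order-Optimal Error Bounds for Behavioral Advantage Corrected Policy Evaluation

Claude

*Autonomous unpublished manuscript*

**Abstract**—Behavioral advantage corrected policy evaluation (BAC-PE) is an offline reinforcement learning (RL) method that pulls the critic toward the *Q*-function of the behavior policy. Its existing error bound uses worst-case total variation (TV) distances and requires $\gamma+\eta<1$, where $\gamma$ is the discount factor and $\eta$ the correction coefficient. We determine the worst-case error for all $\gamma$ and $\eta$. First, we give an exact formula for any prescribed one-step perturbation of the policy and the transitions. For TV, this is a closed form that strictly improves the existing bound and extends the optimal simulation lemma. Second, we bound the error by a one-step discrepancy adapted to the horizon $H=1/(1-\gamma)$. This bound is attained, up to an absolute constant, for every perturbation. It can decay as $H^{-1/4}$ where every bound based on the TV, Hellinger, and Kullback–Leibler (KL) divergences grows at least as $H^{1/4}$. Third, we replace the maxima over states and actions by averages over the behavior data, which gives a minimax-optimal guarantee without a coverage assumption.

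## I. Introduction

Offline RL evaluates and improves policies using a fixed dataset. The learned policy may select actions that the data rarely contain, so its estimated value can be unreliable. To limit this effect, Dong, Huang, Pang, and Chen [1] proposed BAC-PE, which adds a correction toward the behavior value to each Bellman backup. Their main result [1, Theorem 4] bounds the error of the corrected critic by the largest TV error of the transition model and the largest TV distance between the two policies.

Bounds based on TV descend from the simulation lemma of Kearns and Singh [2] and are of order $H^2$ times the one-step error. Lobel and Parr [3] found the exact worst case for a fixed policy evaluated in a perturbed model. Their result does not cover a critic that depends on two policies.

A second line of work uses KL or Hellinger divergences. Xu, Li, and Yu [4] obtained an $H^2$ bound with the model error averaged over the behavior data. Hellinger subadditivity [5], [6] and variance arguments [7], [8] reduce the dependence on the horizon, and yield the order $H^{3/2}$ in the present normalization. These bounds lose accuracy when a perturbation has a rare but large component, such as an unsupported action. TV bounds lose accuracy when it has a small but frequent component.

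Three questions therefore remain for BAC-PE: (1) what its exact worst-case error is, (2) which one-step discrepancy governs that error, and (3) whether the model must be accurate outside the data. Our contributions are as follows.

1. We find the exact convergence threshold of the iteration and the exact worst-case error of its fixed point (Theorems 1 and 2). Under the hypotheses of [1], the error has a closed form for every $\eta\ge0$ (Corollary 1).
2. Our main result bounds the error by a horizon-adapted discrepancy and gives a matching lower bound for every pair of one-step distributions (Theorem 3). This determines the worst-case error under every $f$-divergence constraint, up to an absolute constant.
3. We prove a bound that involves only the behavior distribution, and show that no estimator with the same inputs improves its order when $\gamma\ge1/2$ (Theorem 4).
4. We determine the worst case for diffusion policies, and show that the main bound can beat every combination of TV, Hellinger, and KL bounds by a factor of order $\sqrt H$ (Section IV).

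Several ingredients come from earlier work. The fixed point of BAC-PE is a $\lambda$-return [9] and an instance of heuristic blending [10], [11]. Theorem 2 uses Blackwell's comparison of experiments [12] as in the composition theorems of differential privacy [13], [14]. Our discrepancy is Klass's $K$-function [15] applied to a likelihood contrast. The closest probabilistic result is that of Avital, Kontorovich, Vershynin, and Zou [16], who characterized the TV distance between product measures up to universal constants; see also [17]. We claim no novelty for product measures, or for the order $H^{3/2}$ under a Hellinger constraint. The present analysis handles perturbations that depend on the trajectory, averages them under the behavior process alone, and finds the sharp dependence on $\eta$.

## II. Preliminaries

### A. Offline Reinforcement Learning

Consider a Markov decision process (MDP) with transition kernel $\mathbb P$, reward $|r|\le\bar r$, and discount $\gamma\in(0,1)$. All spaces are standard Borel, so densities of kernels can be chosen jointly measurable. All *Q*-functions are bounded and measurable. For a policy $\pi$, write
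$$\mathbf P^\pi Q(s,a)=\mathbb E_{s'\sim\mathbb P(\cdot|s,a),\,a'\sim\pi(\cdot|s')}\,Q(s',a').$$
The function $Q^\pi$ is the fixed point of $\mathcal B^\pi Q=r+\gamma\mathbf P^\pi Q$. The behavior policy is $\mu$. The estimated kernel $\widehat{\mathbb P}$ is an arbitrary Markov kernel, and a hat marks any object computed from it.

### B. BAC-PE and Its Existing Guarantee

For $\eta\ge0$, the corrected operator of [1] is
$$\widehat{\mathcal T}^\pi Q=\widehat{\mathcal B}^\pi Q+\eta(\widehat Q^\mu-Q),\tag{1}$$
and its fixed point is denoted by $\widetilde Q^\pi$. Put
$$w_\eta=\frac{\eta}{1-\gamma+\eta}.$$
Suppose that $\mathrm{TV}(\mathbb P(\cdot|s,a),\widehat{\mathbb P}(\cdot|s,a))\le\epsilon$ and $\mathrm{TV}(\pi(\cdot|s),\mu(\cdot|s))\le\delta$ for all $(s,a)$. Since $\|(I-\gamma\widehat{\mathbf P}^\mu)^{-1}\|_\infty=H$, Theorem 4 of [1] can be written as
$$\|\widetilde Q^\pi-Q^\pi\|_\infty\le\frac{1-\gamma+\eta}{1-\gamma-\eta}\cdot2\gamma\bar rH^2(\epsilon+w_\eta\delta).\tag{2}$$
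Its proof requires $\gamma+\eta<1$.

### C. Divergences

For probability measures $p,q$, let $m=(p+q)/2$. The *contrast* $\xi\in[-1,1]$ is defined by $dp=(1+\xi)\,dm$, so that $dq=(1-\xi)\,dm$ and $\int\xi\,dm=0$. Then $\mathrm{TV}(p,q)=\int|\xi|\,dm$. The squared Hellinger distance $h^2=\int(\sqrt{dp}-\sqrt{dq})^2$ satisfies
$$\int\xi^2dm\le h^2\le2\int\xi^2dm,\qquad h^2\le\mathrm{KL}(p\|q).\tag{3}$$
A *copy* of $(p,q)$ is its image under an injective measurable map. Taking a copy preserves the law of $\xi$, and hence every $f$-divergence.

Suppose that two processes start from the same $(s_0,a_0)$. Let $T_t$ be the TV distance between their laws of $(s_1,a_1,\dots,s_t,a_t)$. Their expected discounted returns $Q$ and $Q'$ satisfy
$$|Q-Q'|\le2\bar r\sum_{t\ge1}\gamma^tT_t.\tag{4}$$

## III. BAC-PE Analysis

### A. Fixed Point and Convergence

Let $\widehat Q^{[k]}$ be the value in $\widehat{\mathbb P}$ of drawing $a_1,\dots,a_{k-1}$ from $\pi$ and all later actions from $\mu$. Let $\tau$ be a random switching time with $\Pr(\tau=k)=\eta(1+\eta)^{-k}$ for $k\ge1$. When $\eta=0$, set $\tau=\infty$. For $\sigma>0$, consider the relaxed iteration
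$$Q_{k+1}=(1-\sigma)Q_k+\sigma\widehat{\mathcal T}^\pi Q_k.\tag{5}$$

**Theorem 1.** For every $\eta\ge0$, the operator (1) has a unique fixed point, which satisfies
$$\widetilde Q^\pi=\mathbb E_\tau\widehat Q^{[\tau]},\tag{6}$$
$$\widetilde Q^\pi-\widehat Q^\pi=\eta\big((1+\eta)I-\gamma\widehat{\mathbf P}^\pi\big)^{-1}(\widehat Q^\mu-\widehat Q^\pi).\tag{7}$$
Iteration (5) converges for every MDP and every $Q_0$ if and only if $\sigma(1+\gamma+\eta)<2$.

*Proof:* See Appendix A. ∎

**Remark 1.** The convergence statement [1, Theorem 1] concerns $\sigma=1$ and places no condition on $\eta$. Theorem 1 shows that it fails when $\gamma+\eta\ge1$. For the value $\eta=0.35$ used in [1], this is the range $\gamma\ge0.65$. The target smoothing factor $\sigma=0.005$ used there does satisfy the relaxed condition, for every $\gamma$.

### B. Exact Worst-Case Error

We first describe a perturbation by a pair of distributions instead of a single number.

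**Definition 1.** The policies are *dominated* by $(p,q)$ if there is a Markov kernel $G$ such that
$$\pi(\cdot|s)=\int G(\cdot|s,y)\,p(dy),\qquad\mu(\cdot|s)=\int G(\cdot|s,y)\,q(dy).$$
The transitions are dominated by $(p',q')$ if a kernel $G'(\cdot|s,a,y')$ produces $\mathbb P$ from $p'$ and $\widehat{\mathbb P}$ from $q'$ in the same way.

Let $p^\tau_j=p$ for $j<\tau$ and $p^\tau_j=q$ for $j\ge\tau$. Define
$$\mathsf L_t=p^{\otimes t}\otimes p'^{\otimes t},\qquad\widehat{\mathsf L}_t=\mathbb E_\tau\Big[\bigotimes_{j=1}^tp^\tau_j\Big]\otimes q'^{\otimes t},$$
$$\mathcal E=2\bar r\sum_{t\ge1}\gamma^t\,\mathrm{TV}(\mathsf L_t,\widehat{\mathsf L}_t).\tag{8}$$
When $p'=q'$, each term measures how well a change from $p$ to $q$ at an unobserved geometric time can be detected.

**Theorem 2.** If the policies are dominated by $(p,q)$ and the transitions by $(p',q')$, then $\|\widetilde Q^\pi-Q^\pi\|_\infty\le\mathcal E$. Equality holds in some such MDP, in which every policy pair equals $(p,q)$ and every transition pair is a copy of $(p',q')$.

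*Proof:* See Appendix B. ∎

Under the hypotheses of [1], the series can be summed.

**Corollary 1.** Let $\epsilon,\delta\in[0,1]$ and $x=\gamma(1-\epsilon)$. Over all MDPs satisfying the TV conditions of Section II-B, the maximum of $\|\widetilde Q^\pi-Q^\pi\|_\infty$ equals
$$2\bar r\left[\frac{\gamma\epsilon}{(1-\gamma)(1-x)}+\frac{\eta}{1+\eta-x}\cdot\frac{x\delta}{(1-x)(1-x+x\delta)}\right].\tag{9}$$

*Proof:* See Appendix C. ∎

**Remark 2.** Since $x\le\gamma$, expression (9) is at most $2\gamma\bar rH^2(\epsilon+w_\eta\delta)$. The leading factor in (2), which diverges as $\eta\uparrow1-\gamma$, is therefore unnecessary. At $\eta=0$, (9) is the bound of [3] with no reward error. Moreover, (9) is strictly increasing in $\eta$ when $\delta>0$ and $\epsilon<1$. Hence the benefit of the correction observed in [1] does not appear in the worst case under these hypotheses.

### C. Horizon-Adapted Error Bound

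Corollary 1 is the best bound in terms of $\epsilon$ and $\delta$. However, perturbations with the same TV distance can cause very different errors. The following quantity distinguishes them.

**Definition 2.** For $\theta>0$, let
$$\rho_\theta(p,q)=\int\min\{\xi^2/\theta,\ |\xi|\}\,dm.\tag{10}$$
If $p\ne q$, this function of $\theta$ is positive, bounded, continuous, and nonincreasing. Thus $H\rho_\theta=\theta$ has a unique root $\theta_*>0$. Set $\theta_*=0$ if $p=q$. The *horizon-adapted discrepancy* is
$$\Upsilon_H(p\|q)=\min\{1,\theta_*\}.$$

It is symmetric in $p$ and $q$. Contrasts above $\theta_*$ are charged linearly, and smaller ones quadratically. By monotonicity, $H\rho_\theta\le\theta_*$ whenever $\theta\ge\theta_*$ and $\theta>0$.

**Lemma 1.** For every $\ell\in[1,2]$,
$$\tfrac12\sqrt H\,\mathrm{TV}(p,q)\le\theta_*\le\Big(H\int|\xi|^\ell dm\Big)^{1/\ell}.\tag{11}$$
In particular, $\Upsilon_H\le\min\{1,\ H\,\mathrm{TV},\ \sqrt H\,h,\ \sqrt{H\,\mathrm{KL}}\}$.

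*Proof:* See Appendix D. ∎

The upper bounds rest on a chain rule in which the one-step distributions may depend on the entire past.

**Lemma 2.** Let $\mathsf P$ and $\mathsf Q$ be laws of $(X_1,\dots,X_n)$, specified by kernels $K_j$ and $K_j'$ for $X_j$ given the past. Let $\rho_{\theta,j}=\rho_\theta(K_j,K'_j)$, which is a function of the past. For every $\theta>0$,
$$\mathrm{TV}(\mathsf P,\mathsf Q)\le\frac\theta4+\sum_{j=1}^n\min\big\{2\sup\rho_{\theta,j},\ 4\,\mathbb E_{\mathsf P}\rho_{\theta,j}\big\}.\tag{12}$$

*Proof:* See Appendix E. ∎

We can now state the main result. Define
$$\Upsilon_{\mathbb P}=\sup_{s,a}\Upsilon_H\big(\mathbb P(\cdot|s,a)\,\|\,\widehat{\mathbb P}(\cdot|s,a)\big),\qquad\Upsilon_\pi=\sup_s\Upsilon_H\big(\pi(\cdot|s)\,\|\,\mu(\cdot|s)\big).$$

**Theorem 3.** Let $\gamma\in(0,1)$ and $\eta\ge0$.

(a) In every MDP,
$$\|\widetilde Q^\pi-Q^\pi\|_\infty\le\tfrac92\,\gamma\bar rH\,(\Upsilon_{\mathbb P}+w_\eta\Upsilon_\pi).\tag{13}$$

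(b) For any pairs $(p,q)$ and $(p',q')$, there is an MDP in which every policy pair equals $(p,q)$, every transition pair is a copy of $(p',q')$, and
$$\|\widetilde Q^\pi-Q^\pi\|_\infty\ge\tfrac1{14}\,\gamma\bar rH\,(\Upsilon_{\mathbb P}+w_\eta\Upsilon_\pi).\tag{14}$$

*Proof:* See Appendix F. ∎

**Remark 3.** Part (b) applies to each individual perturbation. Consequently, no bound that depends only on the one-step contrasts can improve (13) by more than a factor of $63$, whichever divergence it uses. To find the worst-case error under any $f$-divergence constraint, it suffices to maximize the one-step quantity $\Upsilon_H$ under that constraint.

### D. Error Bound on the Behavior Distribution

In an offline dataset, $\epsilon$ can equal one because of a single unvisited action. We now remove the maxima.

Draw $(s_0,a_0)\sim\varrho$ and follow $\mu$ in the true MDP. Let $d=(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathrm{Law}(s_t,a_t)$. Let $d'$ be the law of $s'$ when $(s,a)\sim d$ and $s'\sim\mathbb P(\cdot|s,a)$. Applying Definition 2 to joint distributions, put
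$$\overline\Upsilon_{\mathbb P}=\Upsilon_H(d\otimes\mathbb P\,\|\,d\otimes\widehat{\mathbb P}),\qquad\overline\Upsilon_\pi=\Upsilon_H(d'\otimes\pi\,\|\,d'\otimes\mu).$$

**Theorem 4.** (a) For every MDP, every $\varrho$, and every $\eta\ge0$,
$$\mathbb E_\varrho|\widetilde Q^\pi-Q^\pi|\le\gamma\bar rH\,(9\overline\Upsilon_{\mathbb P}+17\overline\Upsilon_\pi).\tag{15}$$

(b) Let $u,v\in[0,1]$. For every estimator that is a function of $(r,\gamma,\widehat{\mathbb P},\pi,\mu,\varrho)$, there is an MDP with $\overline\Upsilon_{\mathbb P}\le u$ and $\overline\Upsilon_\pi\le v$ in which its $L^1(\varrho)$ error is at least $\frac14\gamma^2\bar rH(u+v)$.

*Proof:* See Appendix G. ∎

**Remark 4.** Bound (15) allows $\widehat{\mathbb P}$ to be arbitrary outside the support of $d$, and it does not require $\pi\ll\mu$. If $\eta\ge1-\gamma$, then $w_\eta\ge1/2$. In that range, the MDPs of Theorem 3(b), started where their error is largest, attain (15) up to an absolute constant for every perturbation.

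## IV. Diffusion Policies and Comparison with Existing Bounds

This section takes $\widehat{\mathbb P}=\mathbb P$ to isolate the effect of the policies.

### A. Diffusion-Based Policies

In the policy model of [1], an action is generated from a standard Gaussian $a^{I_d}$ by the steps
$$a^{i-1}\sim\mathcal N\big(\chi(a^i,s,i),(1-\alpha_i)I\big),\qquad i=I_d,\dots,1.$$
Let $\pi$ and $\mu$ use means $\chi_\pi$ and $\chi_\mu$ satisfying
$$\sum_{i=1}^{I_d}\frac{\sup_{a,s}\|\chi_\pi(a,s,i)-\chi_\mu(a,s,i)\|_2^2}{1-\alpha_i}\le\beta^2,\qquad\beta>0.\tag{16}$$

**Corollary 2.** The largest error over all MDPs and all diffusion policies satisfying (16) equals (8) with $p=\mathcal N(0,1)$, $q=\mathcal N(\beta,1)$, and $p'=q'$. It lies between $\frac1{84}$ and $\frac92$ times $\gamma\bar rw_\eta H\min\{1,\beta\sqrt H\}$.

*Proof:* See Appendix H. ∎

### B. Intermediate Horizon Exponents

Every exponent between $3/2$ and $2$ occurs.

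**Corollary 3.** Let $\ell\in[1,2]$ and $0<\beta\le H^{-1/\ell}$. Suppose that the policy contrast satisfies $\int|\xi|^\ell dm\le\beta^\ell$ at every state. The worst-case error lies between $\frac1{14}$ and $\frac92$ times $\gamma\bar rw_\eta\beta H^{1+1/\ell}$.

*Proof:* The upper bound follows from (11) and (13). For the lower bound, let $\theta=\beta H^{1/\ell}$. Take $\xi=\pm\theta$, each on $m$-mass $1/(2H)$, and $\xi=0$ elsewhere. Then $\int|\xi|^\ell dm=\beta^\ell$ and $\theta_*=\theta$, so (14) applies. ∎

### C. Separation from TV, Hellinger, and KL Bounds

Consider a policy that shifts the behavior slightly and occasionally leaves its support. Let *pair A* have a symmetrically distributed contrast, with $|\xi|=1$ on $m$-mass $H^{-9/4}$ and $|\xi|=H^{-7/4}$ elsewhere.

**Corollary 4.** Let $H\ge2$ and $\eta\ge1-\gamma$, and let every policy pair be a copy of pair A. Then the error is at most $9\bar rH^{-1/4}$. In contrast, take any bound that is valid for all MDPs and depends on the instance only through a nondecreasing function of the maximal one-step TV, Hellinger, and KL divergences. On pair A, that bound is at least $\bar rH^{1/4}/56$.

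*Proof:* For pair A, $\rho_\theta\le H^{-9/4}+H^{-7/2}/\theta$. At $\theta=2H^{-5/4}$ this gives $H\rho_\theta\le\theta$. Hence $\theta_*\le2H^{-5/4}$, and (13) proves the first claim. Pair A also has $\mathrm{TV}\ge H^{-7/4}$, $h^2\ge2H^{-9/4}$, and infinite KL divergence in both directions.

Let pair B have a symmetrically distributed contrast, with $|\xi|=H^{-1/2}$ on $m$-mass $H^{-5/4}$ and $\xi=0$ elsewhere. It has $\mathrm{TV}=H^{-7/4}$ and, by (3), $h^2\le2H^{-9/4}$. None of its divergences exceeds the corresponding one of pair A. However, it has $\theta_*=H^{-3/4}$. Since $\gamma,w_\eta\ge1/2$, (14) gives an MDP with pair B and error at least $\bar rH^{1/4}/56$. Monotonicity of the bound completes the proof. ∎

## V. Conclusion

We determined the worst-case error of BAC-PE exactly under TV constraints and under domination by any fixed pairs of distributions. For arbitrary one-step constraints, we determined it up to an absolute constant through the discrepancy $\Upsilon_H$. The same discrepancy gives a guarantee on the behavior distribution without a coverage assumption. The constants in Theorems 3 and 4 are not optimized, and bounds that use further structure, such as mixing or return variance, can be smaller on particular MDPs. As in the theory of [1], errors from neural function approximation are not covered.

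## Appendix A: Proof of Theorem 1

The fixed-point equation is
$$\big((1+\eta)I-\gamma\widehat{\mathbf P}^\pi\big)Q=r+\eta\widehat Q^\mu.$$
By the Neumann series, the operator on the left is invertible, and its inverse has norm at most $1/(1-\gamma+\eta)$. This proves existence and uniqueness. The same operator maps $\widehat Q^\pi$ to $r+\eta\widehat Q^\pi$, and subtraction gives (7).

For $\eta=0$, (6) is immediate. For $\eta>0$, let $Q^\circ=\sum_{k\ge1}\eta(1+\eta)^{-k}\widehat Q^{[k]}$. We have $\widehat Q^{[1]}=\widehat Q^\mu$ and $\widehat Q^{[k+1]}=\widehat{\mathcal B}^\pi\widehat Q^{[k]}$. Since $\widehat{\mathcal B}^\pi$ is affine and the weights sum to one,
$$\widehat{\mathcal B}^\pi Q^\circ=(1+\eta)Q^\circ-\eta\widehat Q^\mu.$$
This is the fixed-point equation, so (6) holds.

The linear part of (5) has norm at most $|1-\sigma(1+\eta)|+\sigma\gamma$. This is less than one when $\sigma(1+\gamma+\eta)<2$. Conversely, take zero reward, one action, and two states that swap deterministically. Starting from $Q_0=(1,-1)$ gives
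$$Q_k=\big(1-\sigma(1+\gamma+\eta)\big)^kQ_0,$$
which does not converge when $\sigma(1+\gamma+\eta)\ge2$. ∎

## Appendix B: Proof of Theorem 2

Fix $(s_0,a_0)$. Given inputs $(y_j,y'_j)_{j\le t}$, generate
$$s_j\sim G'(\cdot|s_{j-1},a_{j-1},y'_j),\qquad a_j\sim G(\cdot|s_j,y_j).$$
Let $f_t$ be the conditional expectation of $r(s_t,a_t)$ given the inputs, so that $|f_t|\le\bar r$. Inputs drawn from $\mathsf L_t$ produce the true process under $\pi$. Inputs drawn from $\widehat{\mathsf L}_t$ produce the switching process in (6). Therefore,
$$(Q^\pi-\widetilde Q^\pi)(s_0,a_0)=\sum_{t\ge1}\gamma^t\int f_t\,d(\mathsf L_t-\widehat{\mathsf L}_t),$$
whose absolute value is at most $\mathcal E$.

For equality, let the state record the history. Set $s_0=\varnothing$, $s_t=(y'_1,y_1,\dots,y_{t-1},y'_t)$, and $a_t=y_t$ for $t\ge1$. The policies draw the action from $p$ and $q$, respectively. A transition appends the current action, except at $s_0$, and then a fresh $y'$. This $y'$ is drawn from $p'$ under $\mathbb P$ and from $q'$ under $\widehat{\mathbb P}$.

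Let the reward be zero at $s_0$. At depth $t\ge1$, let it be $\bar r$ on a positive Hahn set of $\mathsf L_t-\widehat{\mathsf L}_t$ and $-\bar r$ elsewhere. Each integral above then equals $2\bar r\,\mathrm{TV}(\mathsf L_t,\widehat{\mathsf L}_t)$. ∎

## Appendix C: Proof of Corollary 1

Take $p=(1-\delta,\delta,0)$ and $q=(1-\delta,0,\delta)$. Define $p'$ and $q'$ in the same way using $\epsilon$.

If two distributions have TV distance at most $\delta$, their minimum has mass at least $1-\delta$. They can therefore be written as $(1-\delta)\nu_0+\delta\nu_1$ and $(1-\delta)\nu_0+\delta\nu_2$, with probability measures $\nu_0,\nu_1,\nu_2$. Sending the three input symbols to these measures shows domination by $(p,q)$. The same argument applies to the transitions. The extremal MDP of Theorem 2 satisfies the TV conditions, so the maximum equals $\mathcal E$.

Conditionally on $\tau$, each sequence in the support of $\mathsf L_t$ has either its $\mathsf L_t$-probability or probability zero. Hence $\widehat{\mathsf L}_t\le\mathsf L_t$ on this support, and
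$$\mathrm{TV}(\mathsf L_t,\widehat{\mathsf L}_t)=1-(1-\epsilon)^t\,\mathbb E_\tau(1-\delta)^{(t-\tau+1)_+}.$$
For each $k\ge1$, summing two geometric series gives
$$\sum_{t\ge0}x^t(1-\delta)^{(t-k+1)_+}=\frac1{1-x}-\frac{x^k\delta}{(1-x)(1-x+x\delta)}.$$
Finally,
$$\mathbb E\,x^\tau=\frac{\eta x}{1+\eta-x},\qquad H-\frac1{1-x}=\frac{\gamma\epsilon}{(1-\gamma)(1-x)}.$$
Substitution into (8) gives (9). ∎

## Appendix D: Proof of Lemma 1

Assume $p\ne q$ and put $\theta=\theta_*$. A minimum is at most a weighted geometric mean, so
$$\min\{\xi^2/\theta,|\xi|\}\le|\xi|^\ell\theta^{1-\ell}.$$
Thus $\theta=H\rho_\theta\le H\theta^{1-\ell}\int|\xi|^\ell dm$, which is the upper bound.

For the lower bound, split the integral at $|\xi|=\theta$ and apply the Cauchy–Schwarz inequality to the part where $|\xi|\le\theta$:
$$\int|\xi|\,dm\le\rho_\theta+\sqrt{\theta\rho_\theta}=\frac\theta H+\frac\theta{\sqrt H}\le\frac{2\theta}{\sqrt H}.$$
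The last assertion follows from the cases $\ell=1,2$ and (3). ∎

## Appendix E: Proof of Lemma 2

Let $\mathsf M=(\mathsf P+\mathsf Q)/2$, and let $Z_j$ be the contrast between the two laws of $(X_1,\dots,X_j)$. Then $Z_0=0$ and $\mathrm{TV}(\mathsf P,\mathsf Q)=\mathbb E_{\mathsf M}|Z_n|$.

Condition on the past, and write $z=Z_{j-1}$, $K_j=(1+\xi)m$, and $K_j'=(1-\xi)m$. If $|z|=1$, then $Z_j=z$ almost surely. Otherwise, the conditional law of $X_j$ under $\mathsf M$ is $(1+z\xi)m$, and Bayes' rule gives
$$\Delta:=Z_j-z=\frac{(1-z^2)\,\xi}{1+z\xi}.$$
In particular, $\Delta$ has conditional mean zero.

Define the Huber function
$$\phi(z)=\begin{cases}z^2/\theta+\theta/4,&|z|\le\theta/2,\\ |z|,&|z|>\theta/2.\end{cases}$$
It satisfies $\phi(z)\ge|z|$ and $|\phi'|\le1$, and $\phi'$ is $(2/\theta)$-Lipschitz. Hence
$$\phi(z+\Delta)-\phi(z)-\phi'(z)\Delta\le\min\{\Delta^2/\theta,\ 2|\Delta|\}.$$
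Since $(1-z^2)/(1+z\xi)\le1+|z|\le2$,
$$(1+z\xi)\min\{\Delta^2/\theta,\ 2|\Delta|\}\le2(1-z^2)\min\{\xi^2/\theta,\ |\xi|\}.$$
Integrating against $m$ and then over the past yields
$$\mathbb E_{\mathsf M}\phi(Z_j)-\mathbb E_{\mathsf M}\phi(Z_{j-1})\le2\,\mathbb E_{\mathsf M}\big[(1-Z_{j-1}^2)\rho_{\theta,j}\big].$$

The right side is at most $2\sup\rho_{\theta,j}$. It is also at most $4\mathbb E_{\mathsf P}\rho_{\theta,j}$, because $1-z^2\le2(1+z)$ and $d\mathsf P=(1+Z_{j-1})\,d\mathsf M$ on the past. Summing over $j$ and using $\phi(0)=\theta/4$ proves (12). ∎

## Appendix F: Proof of Theorem 3

*Part (a).* We first show that
$$\|\widehat Q^\pi-Q^\pi\|_\infty\le\tfrac92\gamma\bar rH\Upsilon_{\mathbb P}.$$
This is immediate if $\Upsilon_{\mathbb P}=0$. If $\Upsilon_{\mathbb P}=1$, it follows from (4) with $T_t\le1$.

Otherwise, put $\theta=\Upsilon_{\mathbb P}$. Every transition pair has $\rho_\theta\le\theta/H$, and the action kernels of the two processes coincide. Lemma 2 gives $T_t\le\theta/4+2t\theta/H$. Using (4) with $\sum_{t\ge1}\gamma^t=\gamma H$ and $\sum_{t\ge1}t\gamma^t=\gamma H^2$ proves the claim.

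The same argument, applied to the action steps, gives $\|\widehat Q^\mu-\widehat Q^\pi\|_\infty\le\frac92\gamma\bar rH\Upsilon_\pi$. By (7),
$$\|\widetilde Q^\pi-\widehat Q^\pi\|_\infty\le w_\eta\|\widehat Q^\mu-\widehat Q^\pi\|_\infty.$$
The triangle inequality now gives (13).

*Part (b), Step 1: a characteristic-function test.* We claim that for every pair $(p,q)$ there is a real measurable function $g$ such that $z_p=\int e^{\mathrm ig}dp$ and $z_q=\int e^{\mathrm ig}dq$ satisfy
$$z_p\in[\gamma,1],\qquad\Big|\frac1{1-\gamma z_p}-\frac1{1-\gamma z_q}\Big|\ge\frac29\gamma H\,\Upsilon_H(p\|q).\tag{17}$$

If $p=q$, take $g=0$. Otherwise, let $g_0$ be $\xi/\theta_*$ clipped to $[-1,1]$. Then
$$\int\xi g_0\,dm=\frac{\theta_*}H,\qquad\int g_0^2\,dm\le\frac1{\theta_*}\int\xi g_0\,dm=\frac1H.$$
Since $p\le2m$, we have $\int\cos g_0\,dp\ge1-\int g_0^2\,dm\ge\gamma$. Set $g=g_0-\arg\int e^{\mathrm ig_0}dp$. This makes $z_p$ real with $z_p\in[\gamma,1]$, and so $1-\gamma z_p\le2/H$.

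Write $\Upsilon=\Upsilon_H(p\|q)$ and $D=|z_p-z_q|$. Subtracting a constant from $g_0$ does not change $D$. Since $\sin t\ge\frac45t$ on $[0,1]$,
$$D\ge2\int\xi\sin g_0\,dm\ge\frac{8\theta_*}{5H}\ge\frac{8\Upsilon}{5H}.$$
Also, $|1-\gamma z_q|\le2/H+D$. The modulus in (17) is therefore at least
$$\frac{\gamma D}{(2/H)(2/H+D)}\ge\frac{\gamma H}2\cdot\frac{4\Upsilon/5}{1+4\Upsilon/5}\ge\frac29\gamma H\Upsilon,$$
where we used that the first expression increases with $D$.

*Step 2: an MDP on the circle.* A state is $s=(\omega,y')$, where $\omega\in\mathbb R/2\pi\mathbb Z$ and $y'$ lies in the sample space of $(p',q')$. Let $\pi(\cdot|s)=p$ and $\mu(\cdot|s)=q$. For real functions $g$ and $g'$, put
$$\psi(s,a)=\omega+g(a)+g'(y'),\qquad r(s,a)=\bar r\cos\psi(s,a).$$
The next state is $(\psi(s,a),y'')$, with $y''\sim p'$ under $\mathbb P$ and $y''\sim q'$ under $\widehat{\mathbb P}$. The one-step pairs thus have the required form.

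Write $z'_{p'}=\int e^{\mathrm ig'}dp'$ and $z'_{q'}=\int e^{\mathrm ig'}dq'$. The function $e^{\mathrm i\psi}$ is an eigenfunction of $\mathbf P^\pi$, $\widehat{\mathbf P}^\pi$, and $\widehat{\mathbf P}^\mu$. The eigenvalues are $z_pz'_{p'}$, $z_pz'_{q'}$, and $z_qz'_{q'}$, respectively. An eigenvalue $z$ gives the *Q*-function $\bar r\,\mathrm{Re}[e^{\mathrm i\psi}/(1-\gamma z)]$. Because $\omega$ is arbitrary, $\|\mathrm{Re}[ce^{\mathrm i\psi}]\|_\infty=|c|$ for every complex $c$.

*Step 3: two choices of rotation.* First take $g=0$, and choose $g'$ by Step 1 for $(p',q')$. Then $\widehat Q^\mu=\widehat Q^\pi=\widetilde Q^\pi$. By (17), the error is at least $\frac29\gamma\bar rH\Upsilon_{\mathbb P}$.

Next take $g'=0$, and choose $g$ by Step 1 for $(p,q)$. Then $\widehat Q^\pi=Q^\pi$. By (7), the error equals
$$\frac{\bar r\,\eta}{1+\eta-\gamma z_p}\Big|\frac1{1-\gamma z_q}-\frac1{1-\gamma z_p}\Big|.$$
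Since $1+\eta-\gamma z_p\le2(1-\gamma+\eta)$, this is at least $\frac19\gamma\bar rHw_\eta\Upsilon_\pi$.

The larger of the two errors is at least their average with weights $\frac13$ and $\frac23$. It is thus at least $\frac2{27}\gamma\bar rH(\Upsilon_{\mathbb P}+w_\eta\Upsilon_\pi)$, which implies (14). ∎

## Appendix G: Proof of Theorem 4

*Part (a).* By (6), the error never exceeds $2\gamma\bar rH$. We may therefore assume that both discrepancies are less than one. Write
$$\bar\rho^{\mathbb P}_\theta=\rho_\theta(d\otimes\mathbb P,d\otimes\widehat{\mathbb P}),\qquad\bar\rho^\pi_\theta=\rho_\theta(d'\otimes\pi,d'\otimes\mu).$$
Each pair of joint distributions shares its first marginal. Hence these quantities are the averages of the one-step values of $\rho_\theta$ under $d$ and $d'$.

Let $c_j$ be the expectation, under the true behavior process started from $\varrho$, of
$$\rho_\theta\big(\mathbb P(\cdot|s_{j-1},a_{j-1}),\widehat{\mathbb P}(\cdot|s_{j-1},a_{j-1})\big)+\rho_\theta\big(\pi(\cdot|s_j),\mu(\cdot|s_j)\big).$$
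Then $\sum_{j\ge1}\gamma^jc_j=\gamma H(\bar\rho^{\mathbb P}_\theta+\bar\rho^\pi_\theta)$.

For each initial pair, apply Lemma 2 with $\mathsf P$ the true behavior process and $\mathsf Q$ the process defining $\widehat Q^{[k]}$. Using (4) and averaging over $\varrho$ gives, for every $k\le\infty$,
$$\mathbb E_\varrho|\widehat Q^{[k]}-Q^\mu|\le2\bar r\sum_{t\ge1}\gamma^t\Big(\frac\theta4+4\sum_{j\le t}c_j\Big)=\gamma\bar rH\Big[\frac\theta2+8H(\bar\rho^{\mathbb P}_\theta+\bar\rho^\pi_\theta)\Big].$$
By (6), the same bound holds for $\mathbb E_\varrho|\widetilde Q^\pi-Q^\mu|$. Taking $\mathsf Q$ to be the true process under $\pi$ gives
$$\mathbb E_\varrho|Q^\pi-Q^\mu|\le\gamma\bar rH\big[\theta/2+8H\bar\rho^\pi_\theta\big].$$

For $\theta>\overline\Upsilon_{\mathbb P}+\overline\Upsilon_\pi$, we have $H\bar\rho^{\mathbb P}_\theta\le\overline\Upsilon_{\mathbb P}$ and $H\bar\rho^\pi_\theta\le\overline\Upsilon_\pi$. Adding the two estimates and letting $\theta\downarrow\overline\Upsilon_{\mathbb P}+\overline\Upsilon_\pi$ proves (15).

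*Part (b).* Put $\epsilon=u/H$ and $\delta=v/H$. Take states $0,+,-$ with rewards $0,\bar r,-\bar r$, and actions $0,1$. The states $\pm$ are absorbing. The policy $\mu$ always takes action $0$, while $\pi$ takes action $1$ with probability $\delta$. Let $\varrho$ be the point mass at $(0,0)$.

Under $\widehat{\mathbb P}$, state $0$ is also absorbing. Under $\mathbb P_\pm$, action $1$ moves state $0$ to $\pm$. Action $0$ does so with probability $\epsilon$ and otherwise stays at $0$.

The behavior process never takes action $1$. Lemma 1 therefore gives $\overline\Upsilon_{\mathbb P}\le u$ and $\overline\Upsilon_\pi\le v$ for both true kernels. The two values of $Q^\pi(0,0)$ are $\pm L$. With $b=\max\{\epsilon,\delta\}\le1-\gamma$,
$$L=\bar r\sum_{t\ge1}\gamma^t\big[1-(1-\epsilon)^t(1-\delta)^{t-1}\big]\ge\frac{\gamma^2\bar rHb}{1-\gamma+\gamma b}\ge\frac14\gamma^2\bar rH(u+v).$$
The estimator receives the same input in both MDPs, so it errs by at least $L$ in one of them. ∎

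## Appendix H: Proof of Corollary 2

The domination step is the Gaussian composition argument of [14], which we include for completeness. Suppose that $Y\sim\mathcal N(c,1)$, that $W$ is an independent standard Gaussian vector, and that $\|v\|_2\le1$. Then
$$vY+(I-vv^\top)^{1/2}W\sim\mathcal N(cv,I).$$

Let $\beta_i^2$ be the $i$th term of (16). With $v=(\beta_i/\beta)_i$, this map turns a sample from $p$ or $q$ into independent variables $Y_i$ with laws $\mathcal N(0,1)$ or $\mathcal N(\beta_i,1)$, respectively. At step $i$, set $v_i=(\chi_\mu-\chi_\pi)/(\beta_i\sqrt{1-\alpha_i})$, with $v_i=0$ if $\beta_i=0$, and generate
$$a^{i-1}=\chi_\pi+\sqrt{1-\alpha_i}\,\big(v_iY_i+(I-v_iv_i^\top)^{1/2}W_i\big).$$
The means are evaluated at $(a^i,s,i)$, and the $W_i$ are fresh standard Gaussians. This procedure produces $\pi$ from $p$ and $\mu$ from $q$, so Theorem 2 gives the upper bound $\mathcal E$.

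For equality, set all means to zero except $\chi_\mu(\cdot,\cdot,1)=\beta\sqrt{1-\alpha_1}\,e_1$. The first action coordinate, divided by $\sqrt{1-\alpha_1}$, has law $p$ or $q$. Use it as the action in the extremal MDP of Theorem 2.

Finally, $\mathrm{KL}(p\|q)=\beta^2/2$. With $\Phi$ the standard normal distribution function, $\mathrm{TV}(p,q)=2\Phi(\beta/2)-1\ge\frac13\min\{1,\beta\}$. Lemma 1 gives
$$\tfrac16\min\{1,\beta\sqrt H\}\le\Upsilon_H(p\|q)\le\min\{1,\beta\sqrt H\}.$$
Applying (13) to the extremal MDP bounds $\mathcal E$ from above. The MDP in (14) is dominated by the same pairs, so it bounds $\mathcal E$ from below. ∎

## References

[1] B. Dong, L. Huang, N. Pang, and H. Chen, "Diffusion policy with behavioral advantage correction for offline reinforcement learning," 2026, *arXiv:2608.02332*.

[2] M. Kearns and S. Singh, "Near-optimal reinforcement learning in polynomial time," *Mach. Learn.*, vol. 49, pp. 209–232, 2002.

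[3] S. Lobel and R. Parr, "An optimal tightness bound for the simulation lemma," 2024, *arXiv:2406.16249*.

[4] T. Xu, Z. Li, and Y. Yu, "Error bounds of imitating policies and environments," in *Proc. Adv. Neural Inf. Process. Syst.*, 2020.

[5] T. S. Jayram, "Hellinger strikes back: A note on the multi-party information complexity of AND," in *Proc. APPROX-RANDOM*, 2009.

[6] D. J. Foster, Y. Han, J. Qian, and A. Rakhlin, "Online estimation via offline estimation: An information-theoretic framework," in *Proc. Adv. Neural Inf. Process. Syst.*, 2024.

[7] D. J. Foster, A. Block, and D. Misra, "Is behavior cloning all you need? Understanding horizon in imitation learning," 2024, *arXiv:2407.15007*.

[8] Z. Wang, D. Zhou, J. C. S. Lui, and W. Sun, "Model-based RL as a minimalist approach to horizon-free and second-order bounds," 2024, *arXiv:2408.08994*.

[9] R. S. Sutton and A. G. Barto, *Reinforcement Learning: An Introduction*. Cambridge, MA, USA: MIT Press, 1998.

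[10] C.-A. Cheng, A. Kolobov, and A. Swaminathan, "Heuristic-guided reinforcement learning," in *Proc. Adv. Neural Inf. Process. Syst.*, 2021.

[11] S. Geng, A. Pacchiano, A. Kolobov, and C.-A. Cheng, "Improving offline RL by blending heuristics," in *Proc. Int. Conf. Learn. Represent.*, 2024.

[12] D. Blackwell, "Equivalent comparisons of experiments," *Ann. Math. Statist.*, vol. 24, no. 2, pp. 265–272, 1953.

[13] P. Kairouz, S. Oh, and P. Viswanath, "The composition theorem for differential privacy," *IEEE Trans. Inf. Theory*, vol. 63, no. 6, pp. 4037–4049, 2017.

[14] J. Dong, A. Roth, and W. J. Su, "Gaussian differential privacy," *J. Roy. Statist. Soc. B*, vol. 84, no. 1, pp. 3–37, 2022.

[15] M. J. Klass, "Precision bounds for the relative error in the approximation of $E|S_n|$ and extensions," *Ann. Probab.*, vol. 8, no. 2, pp. 350–367, 1980.

[16] A. Avital, A. Kontorovich, R. Vershynin, and G. Zou, "Total variation distance between product distributions: An analytic proxy," 2026, *arXiv:2609.21049*.

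[17] A. Kontorovich, "On the tensorization of the variational distance," 2024, *arXiv:2409.10368*.
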